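\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newcommand{\C}{\mathbb C}
\renewcommand{\Re}{\mathop {\rm Re}\nolimits}
\renewcommand{\Im}{\mathop {\rm Im}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Unbounded Convex Spectral Sets: a short proof of Crouzeix's estimate.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Crouzeix has shown that an unbounded convex set of aperture $2\alpha$ which contains the
numerical range of an operator is a $K(\alpha)$-spectral set, where $K(\alpha)$ decreases from
$1{+}\sqrt2$ to $1$. We give a short proof, which includes matrix-valued functions and unbounded
operators. The boundary analysis of the Cauchy transform is replaced by an explicit formula for
the point at which a ray leaves a polygon.
\end{abstract}

\paragraph{2020 Mathematics subject classification:} 47A25; 47A12; 47A30

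\noindent{\bf Keywords:} numerical range, spectral set, Cauchy transform

\section{Introduction}
Let $\Omega\neq\C$ be an unbounded convex subset of $\C$, and let $2\alpha\in[0,\pi]$ be its
aperture, the supremum of the angles of the sectors it contains. Let $A$ be a closed, densely
defined operator on a complex Hilbert space $H$. Suppose that its numerical range
$W(A)=\{\langle Av,v\rangle: v\in D(A),\ \|v\|=1\}$ and its spectrum lie in $\overline\Omega$
(for bounded $A$, the second condition follows from the first). Crouzeix's theorem \cite{cr25}
states that every rational function $f$ bounded on $\Omega$ satisfies
\begin{equation}\label{main}
\|f(A)\|\leq K(\alpha)\sup_{z\in\Omega}\|f(z)\|,\qquad
K(\alpha)=1-\frac\alpha\pi+\sqrt{2-\frac{4\alpha}\pi+\frac{\alpha^2}{\pi^2}}.
\end{equation}
The purpose of this note is to prove \eqref{main} more simply. Throughout, $f=(f_{ij})$ takes its
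values in the $m\times m$ matrices, with $m$ arbitrary, and $f(A)=(f_{ij}(A))$ acts on $H^m$. We
thus obtain also the complete form of the estimate, indicated in \cite{cr25}.
\medskip

\noindent\textbf{Remark.} {\it The set $\{w:\overline\Omega+w\subset\overline\Omega\}$ is a
nonzero closed convex cone, which contains the direction of every half-line lying in $\Omega$.
After a rotation, we therefore have}
\begin{equation}\label{cone}
\overline\Omega+\Sigma\subset\overline\Omega,\quad\text{where }
\Sigma:=\{re^{i\theta}: r\geq0,\ |\theta|\leq\alpha\}.
\end{equation}

No regularity is required of $\Omega$. One may take $\Omega=W(A)$ when this set is unbounded,
different from $\C$, and its closure contains the spectrum; $2\alpha$ is then the aperture of
$W(A)$. Also, \eqref{main} passes to uniform limits of rational functions. As noted in
\cite{cr25}, by Mergelyan's theorem these include the functions holomorphic inside $\Omega$ and
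continuous on $\overline\Omega\cup\{\infty\}$.
\medskip

The recent solutions of Crouzeix's conjecture \cite{jin,losc} and of its complete version
\cite{oai} give the constant $2$, which is at most $K(\alpha)$ only for $\alpha\leq\pi/6$. The
method of \cite{losc}, applied to a positive kernel of mass $\rho$, gives the scalar bound
$\max(\rho,1+\sqrt{\rho/2})$; see also \cite{crgr}. For the present mass $\rho=2-2\alpha/\pi$,
this exceeds $K(\alpha)$ when $\alpha\geq\pi/4$. For sectors, Putinar and Tsikalas \cite{puts}
obtain $\max(\sqrt2,\sqrt{4-8\alpha/\pi})$, which improves \eqref{main} unless
$K(\alpha)\le\sqrt2$. None of these bounds gives \eqref{main} for all $\alpha$.
\medskip

We keep the plan of \cite{cr25}. It combines the positive kernel of Delyon and Delyon
\cite{dede}, whose smaller mass on unbounded domains was used in \cite{bcd}, with the Cauchy
transform $g$ of Crouzeix and Palencia \cite{crpa} and an identity of Ransford and Schwenninger
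\cite{rasc}. The hard step in \cite{cr25}, and most of its proof, is the continuity of $g$ up to
the boundary of a smooth domain, established by truncating and estimating singular integrals. We
use a polygon instead, and integrate over the directions of the rays issuing from the point $z$.
Reading the double layer kernel as an angle is classical; see \cite[Appendix A]{mmor}. Our
observation is that, for a polygon, the length of each ray is a minimum of finitely many affine
functions of $z$. The continuity of $g$ and its bound then follow at once, with no singular
integral to estimate. In addition, the approximation of $A$ by bounded operators is replaced by
an exact reduction to matrices, a rational form of the usual Krylov space argument (compare
\cite{cr07}). The proof needs neither Mergelyan's theorem nor any earlier spectral set estimate.

\section{Proof in the case of matrices}
In this section $A$ is a square matrix, and we work on the unbounded polygon $\Pi=Q+\Sigma$,
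where $Q$ is a compact convex polygon containing $W(A)$ in its interior. Let $\mathcal A_0$ be the
algebra of $m\times m$ matrix-valued functions which are continuous on $\Pi$, holomorphic in its
interior, and $O(1/|z|)$ at infinity. We put $\|f\|_\infty=\sup_{z\in\Pi}\|f(z)\|$.

The polygon has finitely many sides, with outward unit normals $\nu_j$. It is defined by the
inequalities $d_j(z)\geq0$, where $d_j(z)=c_j-\Re(\bar\nu_jz)$ vanishes on the $j$-th side.
Since $Q$ is bounded, the ray from $z\in\Pi$ in the direction $e^{i\theta}$ stays in $\Pi$ if and
only if $e^{i\theta}\in\Sigma$. For $\alpha<\theta<2\pi-\alpha$, it leaves $\Pi$ at the point
\begin{equation}\label{exit}
\sigma_\theta(z)=z+e^{i\theta}\min\Big\{\frac{d_j(z)}{\Re(\bar\nu_je^{i\theta})}\ :\
j\text{ such that }\Re(\bar\nu_je^{i\theta})>0\Big\}.
\end{equation}

We orient $\partial\Pi$ positively, so that $d\sigma=i\nu\,ds$, with $s$ the arclength and $\nu$
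the outward normal. Let $X$ stand either for $A$ or for an interior point $z$ of $\Pi$, viewed as
a $1\times1$ matrix. For $f\in\mathcal A_0$ we have
\begin{equation}\label{cauchy}
f(X)=\frac1{2\pi i}\int_{\partial\Pi}f(\sigma)\otimes(\sigma-X)^{-1}d\sigma,\qquad
\int_{\partial\Pi}\big((\sigma-A)^{-1}-(\sigma-z)^{-1}I\big)\,d\sigma=0.
\end{equation}
Indeed, both integrands are $O(|\sigma|^{-2})$, so one can apply Cauchy's formula on
$\Pi\cap\{|\sigma|\leq R\}$ and let $R\to\infty$. Define
\[
g(z):=\frac1{2\pi i}\int_{\partial\Pi}f(\sigma)^*\frac{d\sigma}{\sigma-z},\qquad
\mu(\sigma,X):=\frac1{2\pi}\big(\nu(\sigma-X)^{-1}+\bar\nu(\bar\sigma-X^*)^{-1}\big).
\]
The function $g$ is holomorphic inside $\Pi$ and, by Fubini's theorem, $g(A)$ is given by the
same integral with $\otimes(\sigma-A)^{-1}$ in place of $(\sigma-z)^{-1}$. Hence
\begin{equation}\label{sum}
f(X)+g(X)^*=\int_{\partial\Pi}f(\sigma)\otimes\mu(\sigma,X)\,ds=:S(f,X).
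\end{equation}
Finally, for an interior point $z$, the map $\theta\mapsto\sigma=\sigma_\theta(z)$ parametrizes
$\partial\Pi$, and
\begin{equation}\label{angle}
\mu(\sigma,z)\,ds=\frac1\pi\Im\frac{d\sigma}{\sigma-z}=\frac{d\theta}\pi,\qquad
\alpha<\theta<2\pi-\alpha.
\end{equation}

\begin{lemma}\label{lem1}
If $f\in\mathcal A_0$ and $\|f\|_\infty\leq1$, then $fgf\in\mathcal A_0$ and
$\|fgf\|_\infty\leq1-2\alpha/\pi$.
\end{lemma}
\begin{proof}
By \eqref{sum} and \eqref{angle}, inside $\Pi$,
\[
g(z)^*=\frac1\pi\int_\alpha^{2\pi-\alpha}f(\sigma_\theta(z))\,d\theta-f(z).
\]
By \eqref{exit}, each $\sigma_\theta$ is continuous on the closed set $\Pi$. So, by dominated
convergence, the right-hand side is bounded and continuous on $\Pi$. It extends $g^*$, and
$fgf\in\mathcal A_0$.

If $z$ lies on the $j$-th side, then $d_j(z)=0$. Thus $\sigma_\theta(z)=z$ on the interval of
length $\pi$ where $\Re(\bar\nu_je^{i\theta})>0$, and this part of the integral cancels $f(z)$.
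The remaining directions have measure $\pi-2\alpha$, so $\|g(z)\|\leq1-2\alpha/\pi$ on
$\partial\Pi$. Since $fgf$ vanishes at infinity, the maximum principle concludes the proof.
\end{proof}

\begin{lemma}\label{lem2}
If $f\in\mathcal A_0$ and $\|f\|_\infty\leq1$, then $\|S(f,A)\|\leq2-2\alpha/\pi$.
\end{lemma}
\begin{proof}
Write $\mu=\mu(\sigma,A)$. For $\sigma$ on the $j$-th side and a unit vector $x$, the vector
$y=(\sigma-A)x$ satisfies
\[
\pi\langle\mu y,y\rangle=\Re\big(\bar\nu_j(\sigma-\langle Ax,x\rangle)\big)
=d_j(\langle Ax,x\rangle)\geq0,
\]
so $\mu\geq0$. By the second identity in \eqref{cauchy} and by \eqref{angle},
\[
\int_{\partial\Pi}\mu\,ds=\int_{\partial\Pi}\mu(\sigma,z)\,ds\ I=(2-2\alpha/\pi)\,I.
\]
Now $f(\sigma)\otimes\mu=(I\otimes\mu^{1/2})(f(\sigma)\otimes I)(I\otimes\mu^{1/2})$ gives, for
unit vectors $u$ and $v$,
\[
2\,|\langle(f(\sigma)\otimes\mu)u,v\rangle|\leq
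\langle(I\otimes\mu)u,u\rangle+\langle(I\otimes\mu)v,v\rangle,
\]
and it remains to integrate.
\end{proof}

\begin{theorem}\label{thm}
Every $f\in\mathcal A_0$ satisfies $\|f(A)\|\leq K(\alpha)\|f\|_\infty$.
\end{theorem}
\begin{proof}
Let $C$ be the supremum of $\|f(A)\|$ over the unit ball of $\mathcal A_0$. It is finite, by
Cauchy's formula on small circles around the eigenvalues of $A$. For $f$ in this ball put
$T=f(A)$. By \eqref{sum}, $T^*=S(f,A)^*-g(A)$, and so
\[
TT^*T=T\,S(f,A)^*\,T-(fgf)(A).
\]
The left-hand side has norm $\|T\|^3$. Using the two lemmas and taking the supremum over $f$, we
find
\[
C^3\leq\big(2-\tfrac{2\alpha}\pi\big)C^2+\big(1-\tfrac{2\alpha}\pi\big)C.
\]
As $K(\alpha)$ is the larger root of
$t^2=(2-\frac{2\alpha}\pi)t+1-\frac{2\alpha}\pi$, it follows that $C\leq K(\alpha)$.
\end{proof}

\section{The case of general operators}
We now deduce \eqref{main}. The rational function $f$, being bounded on $\Omega$, has no pole in
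$\overline\Omega\cup\{\infty\}$.
\medskip

\noindent\textit{a) From $\Pi$ to $\Omega$.} Let $A$ be a matrix with
$W(A)\subset\overline\Omega$. For small $\delta>0$, the function $f$ is uniformly continuous on
the closed $\delta$-neighbourhood $\Omega_\delta$ of $\overline\Omega$. Cover the compact set
$W(A)$ by the interiors of finitely many closed squares contained in $\Omega_\delta$, and let $Q$
be their convex hull. By convexity and \eqref{cone}, $\Pi=Q+\Sigma\subset\Omega_\delta$. With
$c=\min_Q\Re z$ we have $\Re(z-c)\geq0$ on $\Pi$. For $\varepsilon>0$, the function
$f_\varepsilon(z)=f(z)/(1+\varepsilon(z-c))$ is therefore in $\mathcal A_0$, and
Theorem~\ref{thm} gives
\[
\|f_\varepsilon(A)\|\leq K(\alpha)\sup_{z\in\Omega_\delta}\|f(z)\|.
\]
Letting $\varepsilon\to0$ and then $\delta\to0$, we obtain \eqref{main} for matrices.
\medskip

\noindent\textit{b) From matrices to operators.} Let $A$ be as in the introduction, bounded or
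not. Write $f=p/q$, where $q$ is a scalar polynomial of degree $n$ with no zero in
$\overline\Omega$, and $p$ is a matrix polynomial of degree at most $n$. Then
$f(A)=p(A)q(A)^{-1}$ is bounded. Take a nonzero $u\in D(A)^m$. The components of
$v=q(A)^{-1}u$ lie in $D(A^{n+1})$, so
\[
E=\mathop{\rm span}\{A^kv_i:\ 0\leq k\leq n,\ 1\leq i\leq m\}
\]
is a finite-dimensional subspace of $D(A)$. Let $B=P_EA|_E$, with $P_E$ the orthogonal projection
onto $E$. Then $W(B)\subset W(A)$, and $B^kv_i=A^kv_i$ for $k\leq n$. Consequently $u=q(B)v$ and
\[
f(A)u=p(A)v=p(B)v=f(B)u.
\]
Part a), applied to $B$, yields $\|f(A)u\|\leq K(\alpha)\sup_{z\in\Omega}\|f(z)\|\,\|u\|$.
Since $D(A)$ is dense, this proves \eqref{main}.\qed

\begin{thebibliography}{12}

\bibitem{bcd} {\sc C.\,Badea, M.\,Crouzeix, B.\,Delyon},
{\em Convex domains and $K$-spectral sets}, Math. Z., 252 (2006), pp.~345--365.

\bibitem{cr07} {\sc M.\,Crouzeix},
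{\em Numerical range and functional calculus in Hilbert space}, J. Funct. Anal., 244 (2007),
pp.~668--690.

\bibitem{cr25} {\sc M.\,Crouzeix},
{\em Numerical ranges and spectral sets: the unbounded case}, arXiv:2509.19792 (2025).

\bibitem{crgr} {\sc M.\,Crouzeix, A.\,Greenbaum},
{\em Update to: Spectral sets: numerical range and beyond}, arXiv:2609.22460 (2026).

\bibitem{crpa} {\sc M.\,Crouzeix, C.\,Palencia},
{\em The numerical range is a $(1{+}\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 38
(2017), pp.~649--655.

\bibitem{dede} {\sc B.\,Delyon, F.\,Delyon},
{\em Generalization of von Neumann's spectral sets and integral representation of operators},
Bull. Soc. Math. France, 127 (1999), pp.~25--41.

\bibitem{jin} {\sc S.\,Jin},
{\em The numerical range is a $2$-spectral set}, Preprints.org, manuscript 202607.1919 (2026).

\bibitem{losc} {\sc E.\,Lorist, F.\,L.\,Schwenninger},
{\em A solution to Crouzeix's conjecture}, arXiv:2608.03841 (2026).

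\bibitem{mmor} {\sc B.\,Malman, J.\,Mashreghi, R.\,O'Loughlin, T.\,Ransford},
{\em Double-layer potentials, configuration constants, and applications to numerical ranges},
Int. Math. Res. Not. (2025), no.~8, rnaf084; arXiv:2407.19049.

\bibitem{oai} {\sc OpenAI},
{\em A direct proof of the complete Crouzeix inequality}, preprint, 26 September 2026.

\bibitem{puts} {\sc M.\,Putinar, G.\,Tsikalas},
{\em A general framework for universal bounds on the analytic functional calculus},
arXiv:2611.01503 (2026).

\bibitem{rasc} {\sc T.\,Ransford, F.\,L.\,Schwenninger},
{\em Remarks on the Crouzeix--Palencia proof that the numerical range is a
$(1{+}\sqrt2)$-spectral set}, SIAM J. Matrix Anal. Appl., 39 (2018), pp.~342--345.

\end{thebibliography}
\end{document}
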